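# When is bundling licensed and unlicensed wireless service socially optimal?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wireless service providers (SPs) with exclusive licenses tend to set prices too high, while SPs sharing an unlicensed band set them too low. We ask whether bundling the two services can make these errors cancel exactly. We use the price competition model of Wang and Berry with smooth concave inverse demand and at least two SPs, at most one of which has no license. A regulator chooses the unlicensed bandwidth and the fraction of each SP's traffic that it carries. For linear or quadratic congestion costs and arbitrary licensed holdings, we show that some choice makes the social optimum a Nash equilibrium. For any smooth convex congestion cost, this is possible only if no SP contributes more than half of the Herfindahl index. The unlicensed fraction of the spectrum must then lie between an explicit multiple of that index and 2/3. For linear congestion, a choice made without any knowledge of demand yields a unique pure equilibrium with more than 99% of the optimal welfare.

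## I. Introduction

Spectrum regulators must decide how much spectrum to license and how much to leave open, and each option has a known defect. A licensee accounts for the congestion in its own band but also exercises market power [1], [2]. On an unlicensed band, competition drives the price to zero and the band is overused, so that adding such a band can even lower welfare [3].

Wang and Berry [4] study SPs that sell both kinds of access at one price, with customers spending a fraction $\alpha$ of their time on the unlicensed band. They show that this can give more welfare than either exclusive use or unbundled access, and they note that a regulator could choose $\alpha$. They obtain the social optimum only in the limit of infinite unlicensed bandwidth, where congestion disappears.

In this paper, we ask whether bundling can be exactly optimal with finite spectrum and a few unequal SPs. This is a demanding requirement. Every SP, whatever its size, must find it most profitable to charge exactly the marginal congestion externality, and the resulting traffic must load all bands equally.

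We first find a necessary condition, with one equation per SP. It is also sufficient for congestion costs of degree at most two, and for higher degrees if the market is not too concentrated. We then determine which market shares solve these equations, show that a solution exists for arbitrary licensed holdings, and give sharp bounds on the unlicensed spectrum it uses. Finally, for linear congestion, we show that a regulator who does not know the demand need lose less than 1% of the welfare.

The idea that market power can offset an externality is due to Buchanan [5]. Cornes, Mason and Sandler [6] use it to find the optimal number of firms exploiting a commons. Here the firms are given and unequal, and they compete in prices. The closest result on spectrum is that of Chen et al. [7], who compare licensed/unlicensed splits with a planner's allocation in a small-cell model. There, unlicensed access is free and is worth providing only if it has the higher spectral efficiency. In our model all bands use the same technology, and the unlicensed band serves only to change incentives. Partial sharing is also studied in [8], quantity competition with shared bands in [9], and LTE-U competition in [10]. To our knowledge, exact efficiency of bundled price competition with finite spectrum has not been established before.

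Section II gives the model. Section III characterizes and constructs efficient plans, and Section IV treats unknown demand. Section V gives examples and Section VI concludes. The proofs are in the appendices.

## II. System model

We use the model of [4], with a separate bundling ratio for each SP. There are $M$ incumbents, with licensed bandwidths $B_1,\dots,B_M>0$ summing to $B_t$. There are $N\in\{0,1\}$ entrants, and $n=M+N\ge2$. The entrant, if present, is SP $n$. The unlicensed band is band $0$, with bandwidth $B_0=W>0$, and the total bandwidth is $T=B_t+W$.

SP $i$ carries a fraction $\alpha_i$ of its traffic on band $0$, where $\alpha_i\in[0,1)$ for an incumbent and $\alpha_n=1$ for the entrant. We call the bandwidths and ratios together a *plan*. The plan is fixed before the SPs compete.

If SP $i$ announces a price $p_i\ge0$ and serves a customer mass $x_i$, the loads on the bands are
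$$y_i=\frac{(1-\alpha_i)x_i}{B_i}\quad(1\le i\le M),\qquad y_0=\frac1W\sum_j\alpha_jx_j .$$
The delivered price of SP $i$ is
$$d_i=p_i+(1-\alpha_i)g(y_i)+\alpha_ig(y_0),$$
where the middle term is absent for the entrant. With $Q=\sum_jx_j$, the Wardrop conditions are $d_i\ge P(Q)$ for all $i$, with equality if $x_i>0$. An *equilibrium* is a pure Nash equilibrium of the game in which SP $i$ chooses $p_i$ to maximize $p_ix_i$.

We assume the following throughout.

- The inverse demand $P:[0,\infty)\to\mathbb R$ is concave and $C^1$, with $P(0)>0$ and $P'<0$.
- The congestion cost $g$ is convex and $C^1$, with $g(0)=0$ and $g'(y)>0$ for $y>0$.

We say that $g$ has *degree at most $k$*, for $k\ge1$, if $g'(y)/y^{k-1}$ is nonincreasing. This includes the polynomials of degree at most $k$ with nonnegative coefficients.

As in [11], the Wardrop conditions are the optimality conditions for minimizing
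$$\sum_{b=0}^MB_b\int_0^{y_b}g-\int_0^QP+\sum_jp_jx_j$$
over $\mathbf x\ge0$. The loads determine $\mathbf x$, so this function is strictly convex. It is also coercive. Hence the customer masses are unique and continuous in the prices.

### A. The social optimum

Customer surplus is $CS=\int_0^Q(P(q)-P(Q))\,dq$. Adding the profits gives the social welfare
$$SW=\int_0^QP(q)\,dq-\sum_{b=0}^MB_b\,y_b\,g(y_b).$$
Let $SW^*$ be its maximum over all loads. Since $yg(y)$ is strictly convex, the maximum is attained only when every band has the load $y^*>0$ given by
$$P(Ty^*)=g(y^*)+p^*,\qquad p^*=y^*g'(y^*). \tag{1}$$
An equilibrium is *efficient* if its welfare is $SW^*$. Demand and congestion will enter our equations only through the number
$$\tau=\tau(T)=\frac{T|P'(Ty^*)|}{g'(y^*)+T|P'(Ty^*)|}\in(0,1).$$
This is continuous in $T$, and it is close to one when demand is inelastic.

### B. Unbundled access and exclusive use

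Without bundling, the price on the unlicensed band is competed down to zero [3], which is incompatible with (1). The same happens under bundling with two or more entrants [4], which is why we take $N\le1$. Exclusive use, in which all spectrum is licensed, is not efficient either, as we note after Lemma 1.

## III. Efficient plans

### A. The condition for efficiency

For an incumbent, let
$$s_i=\frac{B_i}{1-\alpha_i},\qquad z_i=\frac{\alpha_i}{1-\alpha_i}.$$
When all loads are equal, $s_i$ is the total bandwidth that SP $i$ occupies. We call a plan *balanced* if $\sum_{i\le M}s_i=T$ when $N=0$, or if $s_n:=T-\sum_{i\le M}s_i>0$ when $N=1$.

In a balanced plan, the market shares at equal loads are $\sigma_i=s_i/T$. Their Herfindahl index is $H=\sum_i\sigma_i^2$. We define weights $\zeta_i$, which sum to one, and numbers $\eta_i$ as follows.

- If $N=0$, then $\zeta_i=\sigma_iz_i/\sum_j\sigma_jz_j$ and $\eta_i=z_i(1-\zeta_i)$.
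- If $N=1$, then each incumbent has $\zeta_i=0$ and $\eta_i=z_i$. The entrant has $\zeta_n=1$ and $\eta_n=\sum_{j\le M}\sigma_jz_j/\sigma_n$.

**Lemma 1.** *If the plan is balanced and every SP announces $p^*$, then all loads equal $y^*$, and the price elasticity of SP $i$'s demand is*
$$-\frac{p_i}{x_i}\frac{\partial x_i}{\partial p_i}=1-\tau\sigma_i+\eta_i .$$

Profit maximization requires an elasticity of one. The term $\tau\sigma_i$ reflects market power. Under exclusive use the same calculation gives $1-\tau\sigma_i$, so every SP would raise its price. The term $\eta_i$ reflects sharing: an SP that cuts its price passes part of the added congestion to its rivals.

**Definition 1.** For $t>0$, a plan is *$t$-tuned* if it is balanced and $\eta_i=t\sigma_i$ for every SP $i$.

**Theorem 1.** *A plan with an efficient equilibrium is $\tau$-tuned. Conversely, suppose that a plan is $\tau$-tuned, that $g$ has degree at most $k$, and that the two largest shares satisfy*
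$$(k-1)\,\tau\,(\sigma_{(1)}+\sigma_{(2)})\le1. \tag{2}$$
*Then the prices $p_i=p^*$ form an efficient equilibrium. In particular, for degree at most two, a plan has an efficient equilibrium if and only if it is $\tau$-tuned.*

The proof does not assume that profits are concave in price. It bounds every deviation directly, including those that drive rivals out of the market.

Some restriction on the degree is needed. Take $T=1$, $g(y)=y^7/7$ and $P(q)=8/7+r(1-q)$, so that $y^*=p^*=1$. Consider the symmetric $\tau$-tuned plan for two incumbents, in which $\alpha_i\to1/2$ as $r\to\infty$. Let SP 1 raise its price until $y_1=1/2$. As $r\to\infty$, we have $y_2\to3/2$, and SP 1's price tends to $1+[(3/2)^7-(1/2)^7]/14>2$. The deviation is therefore profitable for large $r$.

### B. Market shares

**Theorem 2.** *Fix $t>0$, $T>0$ and positive shares $\sigma_i$ summing to one. A $t$-tuned plan with these shares and total bandwidth exists if and only if:*

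1. *$\sigma_n^2=\sum_{j\le M}\sigma_j^2$, when there is an entrant;*
2. *$\sigma_1=\sigma_2$, when there are two incumbents and no entrant;*
3. *$\sigma_i^2<\sum_{j\ne i}\sigma_j^2$ for all $i$, when there are $M\ge3$ incumbents and no entrant.*

*In cases 1 and 3 the plan is unique. In every case, $\sigma_i^2\le H/2$ and $\sigma_i\le1/2$ for all $i$.*

These conditions do not involve $t$. By Theorem 1, they therefore hold at every efficient equilibrium, whatever $P$ and $g$ are. For example, an entrant's share must be the Euclidean norm of the incumbents' shares. A market in which one SP has 30% and ten others have 7% each is never at an efficient equilibrium.

### C. Arbitrary licensed holdings

Theorem 2 might suggest that a dominant licensee rules out efficiency. It does not, because the unlicensed band can be used to build up a rival.

**Theorem 3.** *Let $t(\cdot)$ be continuous with values in $(0,1)$. For any $B_1,\dots,B_M>0$ and $N\in\{0,1\}$ with $n\ge2$, there exist $W>0$ and bundling ratios for which the plan is $t(T)$-tuned. With an entrant, one can take*
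$$\alpha_i=\theta B_i,\qquad s_i=\frac{B_i}{1-\theta B_i},\qquad T=\sum_{i\le M}s_i+\Big(\sum_{i\le M}s_i^2\Big)^{1/2}, \tag{3}$$
*where $\theta$ solves $\theta T=t(T)$.*

In (3), each incumbent's ratio is proportional to its licensed bandwidth. Separate ratios are essential with or without an entrant. If all incumbents use the same $\alpha$, Definition 1 forces their shares, and hence their holdings, to be equal.

### D. The amount of unlicensed spectrum

**Theorem 4.** *For $t\in(0,1)$, every $t$-tuned plan satisfies*
$$\max\Big\{tH,\ \frac{t}{n-1+t}\Big\}\le\frac WT\le\frac{1+t}{2+t}<\frac23 .$$
*The lower bound is attained by $n$ equal incumbents with $\alpha_i=W/T=t/(n-1+t)$. The upper bound is attained by one incumbent and one entrant. If $N=0$, $M\ge3$ and $\sigma_1$ is the largest share, then also*
$$\frac WT\le\frac{tH}{1-\gamma},\qquad \gamma=\frac{\sigma_1^2}{\sum_{j>1}\sigma_j^2}<1 .$$

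So when no single SP accounts for much of the Herfindahl index, the efficient unlicensed fraction is approximately $\tau H$. Combining the theorems answers our question.

**Corollary 1.** *Let $g$ have degree at most two. For any licensed holdings, there is a plan with $W<2B_t$ that has an efficient equilibrium. Such a plan also exists if instead $T$ and the proportions $B_1:\dots:B_M$ are prescribed.*

*Proof.* For the first claim, apply Theorem 3 with $t(\cdot)=\tau(\cdot)$. For the second, apply it with the constant function $\tau(T)$ and rescale all bandwidths, which preserves Definition 1. Then use Theorems 1 and 4. ∎

For any degree $k$, the symmetric plan in Theorem 4 with $t=\tau$ satisfies (2) once $n\ge2(k-1)$, and so it has an efficient equilibrium.

## IV. Unknown demand

We now take $g$ to be linear. In this case we can also determine what happens when a plan is tuned to the wrong number.

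**Theorem 5.** *Let $g$ be linear and $t\in(0,1)$. Every $t$-tuned plan has exactly one equilibrium. It is efficient if and only if $t=\tau$.*

No plan is therefore exactly efficient for all demands. However, one choice of $t$ is always nearly efficient.

**Theorem 6.** *Let $g$ be linear. For every $\frac25$-tuned plan and every $P$ satisfying the assumptions of Section II, the equilibrium has $SW>0.99\,SW^*$.*

By Theorem 3, such a plan exists for any licensed holdings, and it can be chosen without knowing $P$ or the slope of $g$. For comparison, two SPs with equal exclusive licenses already lose $1/81$ of the welfare when $P(q)=1-q$, $g(y)=y$ and $B_1=B_2=1$. We do not claim that the constants in Theorem 6 are optimal.

## V. Numerical results

Let $P(q)=1-q$ and $g(y)=y$, so that $\tau=T/(1+T)$ and $p^*=1/(T+2)$. Each plan below is $\tau$-tuned, so its unique equilibrium attains $SW^*$. The last column gives the welfare when the same bands are sold unbundled.

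| $M,N$ | $B_i$ | $W$ | Incumbents' $\alpha_i$ | Shares | Unbundled $SW/SW^*$ |
|---|---|---|---|---|---|
| 1, 1 | $1$ | $\sqrt3$ | $2-\sqrt3$ | $1:1$ | 89% |
| 2, 0 | $4/3,\ 2/3$ | $2$ | $1/3,\ 2/3$ | $1:1$ | 92% |
| 2, 1 | $3/7,\ 6/11$ | $79/77$ | $1/7,\ 2/11$ | $3:4:5$ | 87% |
| 4, 0 | $3/5$ each | $3/5$ | $1/5$ each | equal | 93% |

The first row is the basic setting of [4]. Licensing $W$ to the entrant there gives about 98% of the optimum. In the second row, the smaller licensee uses two thirds of the unlicensed band and becomes an equal competitor. The last row shows that a less concentrated market can be efficient with only one fifth of its spectrum unlicensed.

## VI. Conclusion

We have shown that, for congestion of degree at most two, bundling can make market power and overuse of the unlicensed band cancel exactly, for any licensed holdings. For all smooth convex congestion costs, efficiency restricts the market shares in a way that does not depend on demand, and it ties the unlicensed fraction to market concentration.

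Our results assume that the bundling ratios can be enforced, and the SPs need not prefer these ratios. We proved uniqueness of the equilibrium only for linear congestion. For degrees above two, (2) is only a sufficient condition. Finding the exact condition and allowing heterogeneous customers are possible extensions.

## References

[1] D. Acemoglu and A. Ozdaglar, "Competition and efficiency in congested markets," *Math. Oper. Res.*, vol. 32, 2007.

[2] A. Ozdaglar, "Price competition with elastic traffic," *Networks*, vol. 52, 2008.

[3] T. Nguyen, H. Zhou, R. Berry, M. Honig and R. Vohra, "The cost of free spectrum," *Oper. Res.*, vol. 64, 2016.

[4] X. Wang and R. Berry, "The impact of bundling licensed and unlicensed wireless service," arXiv:1801.01989, 2018.

[5] J. Buchanan, "External diseconomies, corrective taxes, and market structure," *Amer. Econ. Rev.*, vol. 59, 1969.

[6] R. Cornes, C. Mason and T. Sandler, "The commons and the optimal number of firms," *Quart. J. Econ.*, vol. 101, 1986.

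[7] C. Chen, R. Berry, M. Honig and V. Subramanian, "The impact of unlicensed access on small-cell resource allocation," arXiv:1601.05839, 2016.

[8] P. Maillé and B. Tuffin, "Price war with partial spectrum sharing for competitive wireless service providers," *IEEE GLOBECOM*, 2009.

[9] R. Berry, M. Honig, T. Nguyen, V. Subramanian and R. Vohra, "The value of sharing intermittent spectrum," arXiv:1704.06828, 2017.

[10] X. Wang and R. Berry, "Price competition with LTE-U and WiFi," arXiv:2001.01388, 2020.

[11] M. Beckmann, C. McGuire and C. Winsten, *Studies in the Economics of Transportation*, Yale Univ. Press, 1956.

[12] R. Brualdi, "The DAD theorem for arbitrary row sums," *Proc. Amer. Math. Soc.*, vol. 45, 1974.

[13] W. Kulpa, "The Poincaré–Miranda theorem," *Amer. Math. Monthly*, vol. 104, 1997.

## Appendix A. Proof of Lemma 1

Fix a balanced plan. The index $j$ runs over SPs and $b$ over the bands $0,\dots,M$. Let $\omega_b=B_b/T$. For $v\in\mathbb R^n$, define
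$$v_0=\frac1W\sum_j\alpha_js_jv_j,\qquad \bar v=\sum_j\sigma_jv_j .$$
Both are weighted averages, since $\sum_j\alpha_js_j=W$. If $x_j=s_jv_j$, then $y_b=v_b$ and $Q=T\bar v$. For any numbers $c_b$,
$$\sum_j\sigma_jv_j\big[(1-\alpha_j)c_j+\alpha_jc_0\big]=\sum_b\omega_bc_bv_b . \tag{4}$$
In particular, $\bar v=\sum_b\omega_bv_b$.

For $r\ge0$, let $(A_ru)_j=(1-\alpha_j)u_j+\alpha_ju_0+r\bar u$. By (4),
$$\sum_j\sigma_jv_j(A_ru)_j=\sum_b\omega_bu_bv_b+r\bar u\bar v=:\langle u,v\rangle_r .$$
This form is positive definite, so $A_r$ is invertible.

**Lemma 2.** *Let $r>0$ and $\nu=r/(1+r)$. Fix an SP $i$, and let $u$ solve $(A_ru)_j=\mathbf 1_{j=i}$. Then $\langle u,v\rangle_r=\sigma_iv_i$ for all $v$, and*
$$\bar u>0,\qquad u_i=1-\nu\sigma_i+\eta_i,\qquad u_0=\zeta_i-\nu\sigma_i .$$
*Moreover, $u_j<0$ for every SP $j\ne i$, with $u_j=-\nu\sigma_i-z_j\zeta_i$ if $j$ is an incumbent.*

*Proof.* The first identity follows from the definition of the form. Taking $v=(1,\dots,1)$ gives $(1+r)\bar u=\sigma_i$, so $r\bar u=\nu\sigma_i$.

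Put $\hat u_j=u_j+\nu\sigma_i$. Then $(1-\alpha_j)\hat u_j+\alpha_j\hat u_0=\mathbf 1_{j=i}$, so each incumbent has
$$\hat u_j=(1+z_j)\mathbf 1_{j=i}-z_j\hat u_0 . \tag{5}$$
The identity $\sum_j\sigma_j\alpha_j(\hat u_j-\hat u_0)=0$ then becomes
$$\sum_{j\le M}\sigma_jz_j(\mathbf 1_{j=i}-\hat u_0)+N\sigma_n(\hat u_n-\hat u_0)=0. \tag{6}$$
If $N=0$, this gives $\hat u_0=\zeta_i$. If $N=1$, the entrant's equation gives $\hat u_0=\mathbf 1_{i=n}=\zeta_i$. In that case (6) gives $\hat u_n=1+\eta_n$ when $i=n$, and $\hat u_n=-\sigma_iz_i/\sigma_n\le0$ otherwise. The remaining claims follow from (5). ∎

Now write $x_j=s_jy^*(1+e_j)$ with $e_j\ge-1$, and let
$$G(a)=\frac{g(y^*(1+a))-g(y^*)}{p^*},\qquad R(a)=\frac{P(Ty^*)-P(Ty^*(1+a))}{p^*}.$$
Both functions are convex and increasing, and both vanish at $0$. Also $G'(0)=1$ and $R'(0)=r$, where $r/(1+r)=\tau$. By (1), the Wardrop conditions are
$$F_j(e):=(1-\alpha_j)G(e_j)+\alpha_jG(e_0)+R(\bar e)\ \ge\ 1-p_j/p^*, \tag{7}$$
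with equality if $e_j>-1$.

When all prices are $p^*$, the solution is $e=0$. The Jacobian of $F$ at $0$ is $A_r$. By the inverse function theorem, changing $p_i$ to $(1-\varepsilon)p^*$ gives $e=\varepsilon u+o(\varepsilon)$. The elasticity is therefore $u_i=1-\tau\sigma_i+\eta_i$. ∎

## Appendix B. Proof of Theorem 1

**Necessity.** At an efficient equilibrium all loads are $y^*$. So $x_i=s_iy^*$ for each incumbent and $Q=Ty^*$. By (1), every SP with customers charges $p^*$.

Suppose an entrant has no customers, so that its price is at least $p^*$. If it still had none at the price $p^*/2$, the new masses would also satisfy the Wardrop conditions at the old prices. By uniqueness the loads would still be $y^*$, giving $d_n<P(Q)$, which is impossible. So the entrant would have a profitable deviation.

Hence the plan is balanced and all prices are $p^*$. The first order conditions and Lemma 1 give $\eta_i=\tau\sigma_i$.

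**Sufficiency.** Put $\kappa=k-1$ and $\rho=\tau(\sigma_{(1)}+\sigma_{(2)})$, so that $\kappa\rho\le1$. Fix $i$, and take $u$ from Lemma 2 with $\nu=\tau$. Then $u_i=1$ and $\langle u,u\rangle_r=\sigma_i$. For an incumbent $j\neq i$, we have $z_j\zeta_i\le z_j(1-\zeta_j)=\tau\sigma_j$. Therefore
$$u_b\ge-\rho\quad\text{for every band }b. \tag{8}$$

Let $m(a)=G(a)/a$, with $m(0)=1$. This function is positive and nondecreasing. The degree bound gives $G'(a)\ge(1+a)^\kappa$ for $-1<a\le0$, and $G'(a)\le(1+a)^\kappa\le\exp(\kappa a)$ for $a\ge0$. For $0<f\le1$, using $(1-f)^\kappa\le1/(1+\kappa f)$, we get
$$m(-f)\ge\frac{1-(1-f)^k}{kf}\ge\frac1{1+\kappa f}. \tag{9}$$
For $0<f<1$, using $\kappa\rho\le1$ and $2^l\le(l+1)!$, we get
$$m(2\rho f)\le\int_0^1\exp(2fw)\,dw=\sum_{l\ge0}\frac{(2f)^l}{(l+1)!}\le\frac1{1-f}. \tag{10}$$

Let SP $i$ deviate to $(1-\varepsilon)p^*$, and let $e$ solve (7). We may assume $e_i>-1$, since otherwise SP $i$ earns nothing. Then $F_i(e)=\varepsilon$. For $j\ne i$ we have $F_j(e)\ge0$, with equality unless $e_j=-1$. The deviation multiplies SP $i$'s profit by $(1-\varepsilon)(1+e_i)$, so we must show
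$$\varepsilon\ge\frac{e_i}{1+e_i}. \tag{11}$$
Define
$$D(v)=\sum_j\sigma_jv_jF_j(e)=\sum_b\omega_bG(e_b)v_b+R(\bar e)\bar v,$$
where the second equality is (4). The first expression shows that $D(e)\le\sigma_i\varepsilon e_i$.

*Case 1: $e_i=0$.* Here $D(e)\le0$. Every term in the second expression for $D(e)$ is nonnegative, so all $e_b$ vanish. Thus $e=0$ and $\varepsilon=0$.

*Case 2: $e_i>0$.* By Lemma 2,
$$\sigma_ie_i=\sum_b\omega_bu_be_b+r\bar u\bar e .$$
Let $S\ge\sigma_ie_i$ be the sum of the positive terms on the right. Let $\sum^+$ run over the bands with $u_be_b>0$. Since $\bar u>0$, the Cauchy–Schwarz inequality gives
$$S^2\le\Big(\sum\nolimits^+\omega_bm(e_b)e_b^2+r\max\{\bar e,0\}^2\Big)\Big(\sum\nolimits^+\frac{\omega_bu_b^2}{m(e_b)}+r\bar u^2\Big).$$
The first factor is at most $D(e)$, because $R(a)\ge ra$ for $a>0$.

In the second factor, a band with $e_b>0$ has $m(e_b)\ge1$. A band with $e_b<0$ has $u_b<0$, so (8) and (9) give
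$$u_b^2/m(e_b)\le u_b^2+\kappa u_b^2|e_b|\le u_b^2+u_be_b .$$
The second factor is thus at most $\langle u,u\rangle_r+S=\sigma_i+S$. Since $S^2/(\sigma_i+S)$ increases with $S$,
$$\sigma_i\varepsilon e_i\ge D(e)\ge\frac{S^2}{\sigma_i+S}\ge\frac{\sigma_ie_i^2}{1+e_i}.$$
This gives (11).

*Case 3: $e_i=-f$ with $0<f<1$.* Let $v=-fu$. Then $v_i=e_i$ and $v_j>0$ for every SP $j\ne i$. The first expression for $D$ gives $D(2v-e)\ge\sigma_i\varepsilon e_i$.

We bound the second expression term by term. The product $G(e_b)(2v_b-e_b)$ is positive only if $e_b$ lies between $0$ and $2v_b$. In that case $e_b\le2\rho f$ by (8), so (10) gives
$$G(e_b)(2v_b-e_b)=m(e_b)\,e_b(2v_b-e_b)\le\frac{v_b^2}{1-f}.$$
Since $\bar v<0$, the product $R(\bar e)(2\bar v-\bar e)$ is positive only if $2\bar v<\bar e<0$. There $R(\bar e)/\bar e\le r$, so the product is at most $r\bar v^2$. Summing,
$$-\sigma_i\varepsilon f\le\frac{\langle v,v\rangle_r}{1-f}=\frac{\sigma_if^2}{1-f},$$
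which again gives (11).

No deviation is profitable, and the equilibrium is efficient by Lemma 1. For $k\le2$, condition (2) always holds. ∎

## Appendix C. Proof of Theorem 2

Given $T$ and the shares, any positive numbers $z_1,\dots,z_M$ determine a balanced plan through $B_i=T\sigma_i/(1+z_i)$ and $W=T-B_t$. Every tuned plan has this form.

If $N=1$, the incumbents' equations say that $z_i=t\sigma_i$. The entrant's equation then reads $\sum_{j\le M}\sigma_j^2=\sigma_n^2$.

If $N=0$, put $\beta_i=\sigma_iz_i/(\sum_j\sigma_jz_j)^{1/2}$. This is a bijection of the positive orthant, with inverse $z_i=\beta_i\sum_j\beta_j/\sigma_i$. We have $\zeta_i=\beta_i/\sum_j\beta_j$, so the plan is $t$-tuned if and only if
$$\beta_i\sum_{j\ne i}\beta_j=t\sigma_i^2\quad\text{for all }i. \tag{12}$$
This is a symmetric matrix scaling problem of the kind treated in [12]. We give a direct argument.

For $M=2$, (12) is solvable exactly when $\sigma_1=\sigma_2$. For $M\ge3$, it implies
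$$t\Big(\sum_{j\ne i}\sigma_j^2-\sigma_i^2\Big)=2\sum_{j<l,\ j,l\ne i}\beta_j\beta_l>0 .$$

Conversely, assume these strict inequalities for the shares. With $\beta_i=\exp(a_i)$, the solutions of (12) are the stationary points of
$$\Psi(a)=\sum_{i<j}\exp(a_i+a_j)-t\sum_i\sigma_i^2a_i ,$$
which is strictly convex for $M\ge3$. We check that $\Psi\to\infty$ along the ray through any $a\ne0$.

This is clear if some $a_i+a_j>0$ with $i\neq j$. Otherwise it suffices to show that $\sum_i\sigma_i^2a_i<0$. Let $a_l$ be the largest coordinate. If $a_l\le0$, the claim is immediate. If $a_l>0$, all other coordinates are at most $-a_l$, and so
$$\sum_i\sigma_i^2a_i\le a_l\Big(\sigma_l^2-\sum_{j\ne l}\sigma_j^2\Big)<0 .$$
Hence $\Psi$ has exactly one stationary point.

In all cases $\sigma_i^2\le\sum_{j\ne i}\sigma_j^2\le(1-\sigma_i)^2$, which gives the last claim. ∎

## Appendix D. Proof of Theorem 3

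**One entrant.** For $0<\theta<1/\max_iB_i$, the plan (3) has $z_i=\theta s_i=\theta T\sigma_i$ and $s_n^2=\sum_{i\le M}s_i^2$. So it is $\theta T$-tuned. As $\theta\to0$, $T$ has a finite positive limit, so $\theta T<t(T)$ for small $\theta$. At the other end of the interval, $\theta T\to\infty$. The intermediate value theorem gives a solution.

**No entrant.** We use the Poincaré–Miranda theorem [13]. It states that continuous functions $f_1,f_2$ on a rectangle have a common zero if $f_1$ is negative on one side and positive on the opposite side, and $f_2$ behaves in the same way on the other two sides.

Let $B_1$ be the largest holding. For $0<\theta<1/B_t$, define
$$h_j(a)=\Big(\frac a{B_j}-\theta\Big)\frac{(1-a)^2}{a^2},\qquad \theta B_j\le a\le1 .$$
This function vanishes at both endpoints and is positive between them. Its only interior critical point solves $a^2+a=2\theta B_j$. So it increases strictly to a peak and then decreases strictly.

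For $\lambda\in[0,1]$, let $\alpha_1=\theta B_1+\lambda(1-\theta B_1)$ and $\mu=h_1(\alpha_1)$. Since $h_j(\alpha_1)\ge\mu$, the equation $h_j=\mu$ has a smallest root that is at most $\alpha_1$ and a largest root that is at least $\alpha_1$. Let $\alpha_2$ be the largest root for $j=2$, and let $\alpha_j$ be the smallest root for $j\ge3$. Each is the unique root on one closed side of the peak, so it is continuous in $(\theta,\lambda)$.

Put
$$\tilde\zeta_j=1-\theta B_j/\alpha_j,\qquad f_1=\sum_j\tilde\zeta_j-1 .$$
At $\lambda=0$ and $\lambda=1$, we have $\mu=0$, $\alpha_2=1$ and $\alpha_j=\theta B_j$ for $j\ge3$. Thus $f_1=-\theta B_2<0$ at $\lambda=0$, and $f_1=1-\theta(B_1+B_2)>0$ at $\lambda=1$.

Suppose $f_1=0$. Then $\mu>0$, and every $\alpha_j$ lies in $(0,1)$. Take the balanced plan with $T=\sum_js_j$. The equation $h_j(\alpha_j)=\mu$ says that $\tilde\zeta_j=\mu s_jz_j$. Since the $\tilde\zeta_j$ sum to one, $\tilde\zeta_j=\zeta_j$. Hence $z_j(1-\zeta_j)=\theta s_j$, and the plan is $\theta T$-tuned.

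We also need a bound on $T$ at such a point. From $\zeta_1+\zeta_2\le1$ and $\alpha_2\ge\alpha_1$, we get $\alpha_1\le\theta(B_1+B_2)$. So $s_j\le B_j/(1-\theta B_t)$ for $j\ne2$. Theorem 2 gives $s_2\le\sum_{j\ne2}s_j$. Therefore $T\le2B_t/(1-\theta B_t)$.

For all $(\theta,\lambda)$, with $1/0=\infty$, define
$$\tilde T=\min\Big\{\sum_j\frac{B_j}{1-\alpha_j},\ \frac{2B_t}{1-\theta B_t}\Big\},\qquad f_2=\theta\tilde T-t(\tilde T).$$
These functions are continuous, and $\tilde T=T$ wherever $f_1=0$.

For small $\theta$ we have $\tilde T\in[B_t,4B_t]$, so $f_2<0$ for all $\lambda$. For $\theta$ near $1/B_t$, the bound $\alpha_j\ge\theta B_j$ gives
$$\theta\tilde T\ge\min\Big\{\sum_j\frac{\theta B_j}{1-\theta B_j},\ \frac{2\theta B_t}{1-\theta B_t}\Big\}>1,$$
so $f_2>0$ for all $\lambda$. A common zero of $f_1$ and $f_2$ exists and gives the required plan. ∎

## Appendix E. Proof of Theorem 4

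Let $E_i=1-\zeta_i+t\sigma_i$. In a $t$-tuned plan, $\alpha_i=t\sigma_i/E_i$ for every SP, including the entrant. Hence
$$\frac WT=\sum_i\alpha_i\sigma_i=t\sum_i\frac{\sigma_i^2}{E_i}. \tag{13}$$

**Lower bounds.** Since $\sum_iE_i=n-1+t$, Cauchy–Schwarz gives $W/T\ge t/(n-1+t)$.

For the other lower bound, we first show that $\sum_i\sigma_i^2\zeta_i\ge\sum_i\sigma_i^3$. With an entrant, this holds because the entrant has the largest share. With two incumbents and no entrant, it holds because the shares are equal. In the remaining case, (12) gives
$$t(\sigma_i^2-\sigma_j^2)=(\beta_i-\beta_j)\sum_{l\ne i,j}\beta_l ,$$
so the $\zeta_i$ are ordered like the $\sigma_i$. The ratios $\zeta_i/\sigma_i$ are proportional to $z_i=t\sigma_i/(1-\zeta_i)$, so they have the same order. Chebyshev's sum inequality, applied with weights $\sigma_i$ to $\sigma_i^2$ and $\zeta_i/\sigma_i$, proves the claim.

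It follows that $\sum_i\sigma_i^2E_i\le H$. Cauchy–Schwarz now gives $W/T\ge tH^2/\sum_i\sigma_i^2E_i\ge tH$.

**Upper bounds.** For fixed shares, the right side of (13) is convex in $\zeta$ on the simplex. So it is at most its value at some vertex $l$. As all shares are at most $1/2$, this value is
$$\sigma_l+\sum_{j\ne l}\sigma_j\frac{t\sigma_j}{1+t\sigma_j}\le\sigma_l+(1-\sigma_l)\frac t{2+t}\le\frac{1+t}{2+t}.$$

If $N=0$ and $M\ge3$, then (12) gives
$$\gamma=\frac{\zeta_1\sum_{j>1}\zeta_j}{\sum_{j>1}\zeta_j(1-\zeta_j)}\ge\zeta_1=\max_i\zeta_i .$$
So $E_i\ge1-\gamma$ for all $i$, and (13) gives the last bound. The two equality cases follow by substitution. ∎

## Appendix F. Proof of Theorem 5

Rescale prices so that $g(y)=y$, and write $x_j=s_j\xi_j$. All $\alpha_j$ are positive in a tuned plan.

**Every SP has positive profit in equilibrium.** Suppose SP $i$ has no customers even at price zero. Then $P(Q)\le\alpha_i\xi_0$, which forces $Q>0$ and $\xi_0>0$. Let $j$ maximize $\xi_j$. Since $\xi_i=0$, we have $\xi_j>\xi_0$, and
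$$P(Q)=d_j\ge(1-\alpha_j)\xi_j+\alpha_j\xi_0\ge\xi_0\ge\alpha_i\xi_0 .$$
At most one of $i,j$ is the entrant, so one of the last two inequalities is strict. This is a contradiction. By continuity, SP $i$ earns a positive profit at a small positive price.

**There is exactly one candidate.** Let $r=T|P'(Q)|$ and $\nu=r/(1+r)$. When all SPs have customers, Lemma 2 gives
$$-\partial\xi_i/\partial p_i=u_i=1+\delta_i,\qquad \delta_i=(t-\nu)\sigma_i>-\tfrac12 .$$
With $c_i=1/(1+\delta_i)$, the first order and Wardrop conditions are
$$p_i=c_i\xi_i,\qquad c_i\xi_i+(A_0\xi)_i=P(Q). \tag{14}$$
For a given $Q$, this linear system has a unique solution. It satisfies $\bar\xi=P(Q)\phi(Q)$, where
$$\phi(Q)=\max_v\Big\{2\bar v-\langle v,v\rangle_0-\sum_i\sigma_ic_iv_i^2\Big\}>0 .$$
Since $P$ is concave, each $c_i$ is nondecreasing in $Q$. So $\phi$ is continuous and nonincreasing. The equation $Q=TP(Q)\phi(Q)$ therefore has exactly one solution, and it has $Q>0$ and $P(Q)>0$.

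At this solution the largest $\xi_j$ is positive and at least $\xi_0$. Its equation in (14) gives $P(Q)>\xi_0$. Then $(c_i+1-\alpha_i)\xi_i=P(Q)-\alpha_i\xi_0>0$, so all masses and prices are positive.

**The candidate is an equilibrium.** Let SP $i$ change its price to $p_i-\varepsilon\ge0$ and keep some customers, and let $\xi$ change to $\xi+e$. Put
$$F_j=(A_0e)_j+P(Q)-P(Q+T\bar e).$$
The Wardrop conditions give $F_i=\varepsilon$ and $F_j\ge0$ for $j\ne i$. Concavity gives $P(Q)-P(Q+T\bar e)\ge r\bar e$. The vector $u$ of Lemma 2 has $\bar u>0$ and $u_j<0$ for $j\neq i$, so
$$\sigma_iu_i\varepsilon\ge\sum_j\sigma_ju_jF_j\ge\langle u,e\rangle_r=\sigma_ie_i .$$
Using $\xi_i=u_ip_i$, we obtain
$$(p_i-\varepsilon)(\xi_i+e_i)\le u_i(p_i^2-\varepsilon^2)\le p_i\xi_i .$$
So the deviation is not profitable. The statement about efficiency follows from Theorem 1. ∎

## Appendix G. Proof of Theorem 6

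We use the notation of Appendix F with $t=2/5$. At the equilibrium, write $\xi_j=\frac12P(Q)(1+e_j)$ and $L=\langle e,e\rangle_0$. We measure welfare in units of $TP(Q)^2/4$.

Total profit is $\sum_b\omega_b(1+e_b)(1-e_b)=1-L$, so $SW=CS+1-L$. Equation (14) becomes $(A_0e)_i=c_i(\delta_i-e_i)$. Hence
$$L=\sum_i\sigma_ic_ie_i(\delta_i-e_i)\le\sum_i\frac{\sigma_i\delta_i^2}{4(1+\delta_i)}. \tag{15}$$

If instead every band has load $\frac12P(Q)(1+w)$, then, since $P$ is concave and decreasing, welfare is at most
$$CS+1-w^2-\tfrac r2\max\{w-\bar e,0\}^2 .$$
Maximizing over $w$ gives $SW^*\le CS+1-X$ for any $X$ with
$$0\le X\le\psi\min\{\bar e,0\}^2,\qquad \psi=\frac r{r+2}=\frac\nu{2-\nu}.$$
Since $X\le\bar e^2\le L<1$ and $CS\ge0$,
$$1-\frac{SW}{SW^*}\le\frac{L-X}{1-X}. \tag{16}$$

*Case 1: $\nu\le2/5$.* Then $0\le\delta_i\le1/5$, so (15) gives $L\le1/120$. Taking $X=0$ in (16) proves the claim.

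*Case 2: $a=\nu-2/5\in(0,3/5)$.* Now $\delta_i=-a\sigma_i$. Let $h=\sqrt{H/2}$. By Theorem 2, $\sigma_i\le h$. Also $h\le1/2$, because $H\le\max_i\sigma_i\le1/2$. So (15) gives
$$L\le\frac{a^2h^3}{2-a}.$$

Multiply the second equation in (14) by $\sigma_i\xi_i$ and sum over $i$. Since $\sum_i\sigma_i/c_i=1-aH$, Cauchy–Schwarz gives
$$P(Q)\bar\xi\ge\bar\xi^2+\frac{\bar\xi^2}{1-aH}.$$
Hence $\bar e\le-aH/(2-aH)\le-ah^2$. We may therefore take $X=\psi a^2h^4$, which is at most $9/400$. Then
$$L-X\le a^2h^3\Big(\frac1{2-a}-\psi h\Big).$$
The right side increases with $h$ on $[0,\frac12]$, because $\psi(2-a)=\nu+\frac25\psi<\frac32$. Setting $h=\frac12$ gives
$$L-X\le\frac{a^2(1-J(a))}{16},\qquad J(a)=\frac{4/5}{(2-a)(8/5-a)}\le\frac47 .$$

On $(0,\frac35]$, the derivative of $a^2(1-J(a))$ is
$$a\Big[2-J(a)\Big(2+\frac a{2-a}+\frac a{8/5-a}\Big)\Big]\ge a\Big[2-\frac47\Big(2+\frac37+\frac35\Big)\Big]>0 .$$
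So the bound is largest at $a=3/5$, where it equals $27/2800$. By (16),
$$1-\frac{SW}{SW^*}\le\frac{27/2800}{1-9/400}=\frac{27}{2737}<\frac1{100}.\qquad∎$$
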